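# Minimax Volatility Estimation in Nonparametric Regression on Null Recurrent and Transient Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Tjøstheim proved that a two-step volatility estimator is consistent when the regressor is a multivariate β-null recurrent chain. We determine how far this can be improved when the regressor is a $d$-dimensional Gaussian VAR(1) with $r$ common trends and the errors are i.i.d. and independent of it. The mean is $s$-Hölder in all regressors. The variance is $\alpha$-Hölder in a known set of $k$ regressors, which carry $q$ trends. We find the minimax rate in probability for the variance at a point, for all $d,k,r,q,s,\alpha$. The upper bounds need four error moments and the lower bounds use normal errors. Uniformly consistent estimation is possible exactly when $q\le2$, whatever $r$ is, although the mean cannot be estimated consistently once $r\ge3$. We also treat constant variance with a random walk in dimension $d\ge3$ whose unknown innovation density is merely bounded, and bounded away from zero near the origin. There the minimax rate is $T^{-2s/(4s+d)}$, while no average of squared linear residuals with nonnegative, design-dependent weights improves on the exponent $2/(d+4)$.

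**Keywords:** cointegration; conditional heteroscedasticity; minimax lower bound; null recurrence; transience

**JEL classifications:** C13; C14; C32

## 1. Introduction

Nonparametric regression on a nonstationary regressor usually rests on recurrence. This holds for the Markov chain approach of Karlsen and Tjøstheim [2] and Karlsen *et al.* [3], and for the local time approach of Wang and Phillips [4]. Wang and Wang [5] add conditional heteroscedasticity for a scalar unit root regressor. Cai and Tjøstheim [1] treat multivariate β-null recurrent regressors. They prove that a local average of squared residuals is consistent for the variance, and they leave more efficient estimation open.

Residual methods begin with a consistent estimate of the mean, which is a severe requirement in several dimensions. A vector autoregression with one common trend is 1/2-null recurrent [6], but one with three trends is transient. Volatility, however, is often modelled through a single level or spread, as in the interest rate models of [7]. We therefore ask how well the variance can be estimated when it depends on $k$ regressors and the mean depends on all $d$.

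For independent observations, the effect of an unknown mean has been studied closely. Wang *et al.* [8] find the minimax rate for a univariate fixed design, and Shen *et al.* [9] for a univariate random design. For constant variance and a sufficiently smooth design density, Robins *et al.* [10] obtain $T^{-1/2}\vee T^{-4s/(4s+d)}$. Aronow and Lopatto [11] show that an unknown rough density reduces the exponent to $2(s+1)/(d+4)$ when $s>1$ and $d>4s$. Dobriban *et al.* [12] also attain that exponent. We know of no corresponding lower bound for integrated regressors, and of no such rate for transient ones.

In this paper we show that, for Gaussian VAR(1) regressors, the minimax rate is

$$\delta=\max\Big\{N^{-\alpha/(2\alpha+k)},\ (NU)^{-\gamma}\Big\},\qquad \frac1\gamma=2+\frac{k}{\alpha\vee2s}+\frac d{2s}. \tag{1}$$

Here $N$ is the order of the number of observations whose volatility regressors are near the evaluation point. Each of these has of order $U$ neighbours in $\mathbb R^d$. A transient path has $U\asymp1$, so it never collects enough data at one place to reveal the mean. It does leave close pairs of observations all along its length, and these reveal the variance.

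Formula (1) contains the exponents of [9] ($k=d=1$, $N=U=T$) and of [10] ($k=0$, $N=U=T$). For $k=d$ it has the form found by Kennedy *et al.* [13] for treatment effects. For $0<k<d$ it can have a further regime, in which the rate does not depend on $\alpha$. Our estimator uses a ladder of bandwidths there.

Two further results concern constant variance and random walks in dimension $d\ge3$. An unknown rough innovation density, bounded above and locally bounded below, costs nothing in rate, in contrast with [11]. Also, averages of squared linear residuals, such as the two-step estimator of [1] and the squared contrasts of [11,12], are polynomially suboptimal for every $s>1$.

Several devices are borrowed. Covariate-matched pairs appear in [14], and extrapolation of squared differences to distance zero in [15]. Our weights use twicing [16], and the ladder resembles the multiresolution truncations of [10,17]. Moment matching for the lower bound follows [8,9]. Partitions of unity in squares and cardinal products of linear factors are used in [11].

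Section 2 gives the model and the estimators, Section 3 the theory, Section 4 some special cases and Section 5 the conclusions. Appendix A collects the Markov chain estimates and Appendix B the proofs.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The Hölder norm $\|f\|_{s,Q}$ on a box $Q$ is the sum of the suprema of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. Positive constants $c,C$ may change from line to line. They do not depend on $T$ or on the mean and variance functions.

## 2. Model and Estimation

We observe

$$y_t=g(x_t)+\sigma(z_t)e_t,\qquad x_t=(z_t,w_t)\in\mathbb R^k\times\mathbb R^{d-k},\qquad t=1,\dots,T, \tag{2}$$

and estimate $v(0)$, where $v=\sigma^2$. The case $k=d$ is the model of [1], and $k=0$ means constant variance. An integral over $\mathbb R^0$ is evaluation at its only point. Write $z=Lx$.

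The main regressor model is

$$x_t-x^*=A(x_{t-1}-x^*)+\xi_t,\qquad A^n\to\Pi. \tag{3}$$

Thus the unit eigenvalue of $A$, if present, is semisimple, and the other eigenvalues lie inside the unit circle. The numbers of trends in $x_t$ and $z_t$ are $r=\operatorname{rank}\Pi$ and $q=\operatorname{rank}L\Pi$. For this model put

$$N=\sum_{t\le T}t^{-q/2},\qquad U=\sum_{t\le T}t^{-r/2}. \tag{4}$$

These sums have order $T$, $T^{1/2}$, $\log T$ and $1$ for zero, one, two and at least three trends.

- **Example 1:** Two cointegrated regressors that both enter the volatility, as in Example 2 of [1], give $k=d=2$ and $q=r=1$.
- **Example 2:** With $d$ independent random walks and volatility driven by the first, $r=d$ and $k=q=1$.
- **Example 3:** Volatility driven by a stationary spread in a cointegrated system gives $k=1$ and $q=0$.

**Remark.** An affine change of coordinates preserves (3). Hence any known linear index and any fixed evaluation point are covered.

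Let $\kappa$ be a bounded even function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M$, where $M=\lceil8sd+2\alpha\rceil$. Let $K_h$ and $W_H$ be the product kernels on $\mathbb R^d$ and $\mathbb R^k$ with bandwidths $h$ and $H$, scaled to integrate to one. Put $h_0=\delta^{1/(2s)}$ and $H_*=\delta^{1/(\alpha\vee s)}$.

- If $\alpha\ge2s$ or $k\in\{0,d\}$, take $J=0$ and $H_0=H_*$.
- Otherwise take $H_j=2^{-j}h_0$ and $h_j=2^{\rho j}h_0$, where $\rho=1-1/(2d)$. Let $J$ be the largest $j$ with $H_j\ge H_*$.

Finer detail of $v$ is thus estimated from less closely matched pairs. With $V_0=W_{H_0}$ and $V_j=W_{H_j}-W_{H_{j-1}}$, define $\Gamma=\sum_{j=0}^J\Gamma_j$ by

$$\Gamma_j(x,x')=\{V_j(z)+V_j(z')\}K_{h_j}(x-x')-\int V_j(La)K_{h_j}(x-a)K_{h_j}(x'-a)\,da.$$

Let $I_1$ and $I_2$ be the times $t\le T$ congruent to 2 and to 0 modulo 4. The estimator is

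$$\hat v=\tilde v(0)+\frac{\sum_{t\ne t'\in I_2}\Gamma(x_t,x_{t'})\{(y_t-y_{t'})^2-\tilde v(z_t)-\tilde v(z_{t'})\}}{2\sum_{t\ne t'\in I_2}\Gamma(x_t,x_{t'})}. \tag{5}$$

The pilot $\tilde v$ is zero if $\alpha\ge s$ or $k=0$. Otherwise

$$\tilde v(z)=\frac{\sum_{t\in I_1}W_{H'}(z_t-z)\chi(x_t-x_{t-1})(y_t-y_{t-1})^2}{\sum_{t\in I_1}W_{H'}(z_t-z)\chi(x_t-x_{t-1})},\qquad H'=\delta^{1/\alpha}, \tag{6}$$

truncated to $[0,2B+4B^2]$, with $B$ as in A.1 below. The function $\chi$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. A ratio with zero denominator is set to zero. Tuning uses $s,\alpha,B,q,r$, but nothing else about the law of the regressors.

For constant variance and a pure random walk there is a simpler estimator. Put $h=T^{-1/(4s+d)}$ and keep the times with $|x_t-x_{t-1}|\le h$. Regress $(y_t-y_{t-1})^2/2$ by least squares on the monomials in $x_t-x_{t-1}$ of degree less than $2\lceil s\rceil$. Let $\hat\sigma^2$ be the intercept, or zero if the regression is singular.

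## 3. Asymptotic Theory

We use A.1 together with one of the three assumptions that follow it.

**A.1.** The $e_t$ are i.i.d. and independent of $\{x_t\}$, with $Ee_t=0$, $Ee_t^2=1$ and $Ee_t^4<\infty$. For fixed $s,\alpha>0$ and $B\ge2$, the pair $(g,v)$ belongs to the class $\Theta$ defined by $v>0$ and

$$\|v\|_{\alpha,\mathbb R^k}\le B,\qquad \sup_{a\in\mathbb R^d}\|g-g(a)\|_{s,\,a+[-1,1]^d}\le B.$$

**A.2.** The process $\{x_t\}$ is a Markov chain with $n$-step transition densities $p_n$. There are a constant $C_0$ and numbers $N,U\ge1$ depending on $T$ such that, for all $x,x'$ and $0<H\le1$,

$$\sum_{n\le T}p_n(x,x')\le C_0U,\qquad \sum_{t\le T}P(|z_t|\le H)\le C_0NH^k.$$

**A.3.** Model (3) holds with fixed $x_0$ and i.i.d. centred normal $\xi_t$ with nonsingular covariance $\Sigma$.

**A.4.** We have $k=0$, $d\ge3$ and $x_t=x_{t-1}+\xi_t$ with fixed $x_0$. The $\xi_t$ are i.i.d. with density $f_\xi\le C_0$, and $f_\xi(\xi)\ge1/C_0$ for $|\xi|\le1/C_0$.

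**Remark.** A.1 allows $g$ to grow linearly. Appendix A shows that A.3 implies A.2 with $N,U$ as in (4), and that A.4 implies A.2 with $N=T$ and $U=1$.

The upper bound for (5) rests on three lemmas. Under A.3, let $\mathcal G$ be generated by the regressors at odd times. Given $\mathcal G$, the regressors at even times are independent, with densities $\pi_t$. For $i\in\mathbb Z^{d-k}$ let $Q_i=[-1,1]^k\times(i+[0,1)^{d-k})$, and let $Q_i^*$ be its closed 1-neighbourhood. Define

$$b_t(i)=\|\pi_t\|_{M,Q_i^*},\qquad S_m=\sum_i\sum_{t_1,\dots,t_m}b_{t_1}(i)\cdots b_{t_m}(i),$$

where the inner sum is over distinct even times up to $T$. Define also

$$\varphi(x,x')=\sum_{t\ne t'\in I_2}\pi_t(x)\pi_{t'}(x'),\qquad \Phi(z)=\int\varphi((z,w),(z,w))\,dw,$$

$$\Lambda(z)=\sum_{t\in I_1}\int\pi_t(z,w)\chi((z,w)-x_{t-1})\,dw.$$

**Lemma 1.** *Under A.3 with $q\le2$, $ES_m\le CNU^{m-1}$ for $m=1,2,3$. Moreover $N/\Lambda(0)=O_P(1)$ and $NU/\Phi(0)=O_P(1)$.*

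**Lemma 2.** *Under A.1 and A.3 with $q\le2$, for large $T$ and every bounded measurable $f$ on $\mathbb R^k$,*

$$\Big|\iint\Gamma(x,x')f(z)\varphi(x,x')\,dx\,dx'-\int W_{H_J}f\Phi\,dz\Big|\le C\delta S_2\sup|f|,$$

$$\Big|\iint\Gamma(x,x')\{g(x)-g(x')\}^2\varphi(x,x')\,dx\,dx'\Big|\le C\delta S_2.$$

**Lemma 3.** *Under A.3 with $q\le2$, for every $i$,*

$$\int_{Q_i}\Big(\int|\Gamma(x,x')|\,dx'\Big)^2dx\le CN\delta^2,\qquad \int_{Q_i}\int\Gamma(x,x')^2\,dx'\,dx\le CNU\delta^2.$$

We can now state the lower bound and its attainment, with $\delta$ given by (1).

**Theorem 1.** *Under A.1 and A.2 with normal errors, there is $c>0$ such that, for every $T$,*

$$\inf_{\bar v}\sup_{\Theta}P\big(|\bar v-v(0)|\ge c\delta\big)\ge\tfrac14.$$

*The infimum is over all estimators, including those that use the law of the regressors.*

**Theorem 2.** *Under A.1 and A.3 with $q\le2$, the estimator (5) satisfies*

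$$\lim_{R\to\infty}\limsup_{T\to\infty}\sup_\Theta P\big(|\hat v-v(0)|>R\delta\big)=0.$$

**Remark 1.** Assume A.3 and normal errors. If $q\ge3$, then $\delta$ is bounded away from zero. Hence $\delta$ is the minimax rate in all cases, and a uniformly consistent estimator exists if and only if $q\le2$.

**Remark 2.** In the same setting, let $r\ge3$. Two means that differ by a bump on a unit cube give laws with Kullback–Leibler divergence at most $C\sum_t t^{-r/2}<\infty$. No test separates them consistently, so $g$ cannot be estimated consistently at any point. Theorem 2 still applies whenever $q\le2$.

**Theorem 3.** *Under A.1 and A.4,*

$$\hat\sigma^2-\sigma^2=O_P\big(T^{-2s/(4s+d)}\big),$$

*uniformly over $\Theta$ and over the densities allowed by A.4. With normal errors this rate is minimax, even if $f_\xi$ is known.*

**Theorem 4.** *Assume A.1 and A.4 with normal errors, and let $\epsilon>0$. For large $T$, every positive semidefinite matrix $\mathbf M$ that depends only on the regressors satisfies*

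$$\sup_\Theta P\big(|y^\top\mathbf My-\sigma^2|\ge T^{-2/(d+4)-\epsilon}\big)\ge\tfrac1{576},\qquad y=(y_1,\dots,y_T)^\top.$$

**Remark.** Theorem 4 covers the two-step estimator of [1] and its averages over evaluation points, provided the bandwidths and weights do not depend on the responses. Since $2s/(4s+d)>2/(d+4)$ for $s>1$, an optimal quadratic form must then be indefinite.

## 4. Rates in Particular Models

Throughout this section A.3 holds and the errors are normal.

The smoothness assumptions of [1] correspond to $s=3$ and $\alpha=1$. With $k=d$ and one common trend, the consistency in Theorem 2 of [1] can therefore be improved to the rate $T^{-1/(2d+4)}$ and, uniformly over $\Theta$, no further.

Table 1 gives the rates for constant variance.

**Table 1.** Minimax rates for $k=0$.

| Common trends | Rate | Root-$T$ estimation |
|---|---|---|
| $r=0$ | $T^{-1/2}\vee T^{-4s/(4s+d)}$ | iff $s\ge d/4$ |
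| $r=1$ | $T^{-1/2}\vee T^{-3s/(4s+d)}$ | iff $s\ge d/2$ |
| $r=2$ | $(T\log T)^{-2s/(4s+d)}$ | for no $s$ |
| $r\ge3$ | $T^{-2s/(4s+d)}$ | for no $s$ |

Next take Example 2 with three random walks and $s=2$. The mean is not estimable, and the rate for the variance is

$$\delta\asymp\begin{cases}T^{-\alpha/(4\alpha+2)},&\alpha\le1,\\ T^{-1/6},&1\le\alpha\le4,\\ T^{-2\alpha/(11\alpha+4)},&\alpha\ge4.\end{cases}$$

In the first range, knowing the mean would not improve the rate. In the second, extra smoothness of the variance does not improve it. For $r\ge3$, $q\le2$ and $k\ge1$, this plateau is in general $2sk/(k+d)\le\alpha\le2s$.

The proof of Theorem 1 suggests why. To imitate a variance bump of height $\delta$, the mean must oscillate with amplitude $\sqrt\delta$. An $s$-Hölder function needs a distance $\delta^{1/(2s)}$ to switch such an oscillation on, however rough $v$ is allowed to be.

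## 5. Conclusions

For Gaussian VAR(1) regressors, volatility estimation requires recurrence only of the variables that drive the volatility. The other regressors affect the rate through their dimension and the number of close pairs. The upper bounds assume known smoothness and do not cover the threshold and nonlinear cointegration examples of [1]. Adaptive tuning and finite sample performance have not been studied here.

## Appendix

### A. Markov Chain Estimates

**Close tuples.** Under A.2, the Markov property gives, for $H\le1$,

$$E\,\#\{t_1<\dots<t_m\le T:\ |z_{t_1}|\le H,\ |x_{t_{l+1}}-x_{t_l}|\le2h\text{ for }l<m\}\le C_mNH^k(Uh^d)^{m-1}. \tag{7}$$

**Random walks.** Under A.4 write $f_\xi=\epsilon_0\psi+(1-\epsilon_0)f_1$. Here $f_1$ is a density, $\psi$ is a smooth density supported in $[-1,1]^d$, and $\epsilon_0,\psi$ depend only on $C_0$. The characteristic function of $\xi_t$ is square integrable and has modulus at most $1-c\min(\|\omega\|^2,1)$. Fourier inversion gives $\sup f_\xi^{*n}\le Cn^{-d/2}$. This is summable, so A.2 holds.

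**Gaussian autoregressions.** Under A.3, $A^n-\Pi$ decays geometrically. The $n$-step covariance therefore satisfies $\Sigma_n=n\Pi\Sigma\Pi^\top+O(1)$, and also $\Sigma_n\succeq\Sigma$. Hence $\det\Sigma_n\asymp n^r$ and $\det L\Sigma_nL^\top\asymp n^q$. It follows that

$$p_n\le Cn^{-r/2},\qquad\text{and the density of }z_n\text{ is at most }Cn^{-q/2}. \tag{8}$$

This proves A.2.

Let $\mathcal D=\{x:|z|\le1,\ |(I-\Pi)x|\le1\}$. The mean displacement in $n$ steps from $x$ is $(A^n-I)(I-\Pi)(x-x^*)$, which is bounded near $\mathcal D$. So

$$p_n(x,x')\ge cn^{-r/2}\quad\text{if }\operatorname{dist}(x,\mathcal D)\le4\text{ and }|x-x'|\le4. \tag{9}$$

For even $t$,

$$\pi_t(x)=p_1(x_{t-1},x)\,p_1(x,x_{t+1})/p_2(x_{t-1},x_{t+1})$$

is a normal density with the fixed covariance $\Omega=(\Sigma^{-1}+A^\top\Sigma^{-1}A)^{-1}$. Call $t$ *good* if $x_{t-1}\in\mathcal D$ and $|x_{t+1}-x_{t-1}|\le1$. By (8) and (9),

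$$\pi_t(x)\ge c\quad\text{if $t$ is good and }|x-x_{t-1}|\le3. \tag{10}$$

**Good times.** Let $n_l$ be the number of good times in $I_l$. We show that, for $q\le2$ and $l=1,2$,

$$n_l\to\infty\text{ a.s.},\qquad n_l=O_P(N),\qquad N/n_l=O_P(1). \tag{11}$$

The second statement follows from (8). For the others, consider $X_t=(L\Pi x_t,(I-\Pi)x_t)$. On $\operatorname{range}(L\Pi)\times\operatorname{range}(I-\Pi)$, this is a nondegenerate Gaussian autoregression with $q$ trends. The set $\mathcal D$ is the inverse image of a compact convex set $\mathcal D'$ with nonempty interior.

For starting points in a compact set, the density of $X_n$ on $\mathcal D'$ has exact order $n^{-q/2}$, which is not summable. The chain sampled every four steps has a continuous positive transition density. It is therefore irreducible and recurrent, and absolute continuity makes it Harris recurrent [18]. If its state space is a point, this is trivial.

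Let $\nu$ be uniform on $\mathcal D'$. Given the past up to $t-1$, the joint law of $1\{t\text{ good}\}$ and $X_{t+3}$ depends only on $X_{t-1}$. For some $\epsilon_1>0$,

$$P(t\text{ good},\ X_{t+3}\in\cdot\mid X_{t-1})\ge\epsilon_1\,1\{X_{t-1}\in\mathcal D'\}\,\nu(\cdot).$$

Nummelin splitting [18] thus marks infinitely many good times in each of the two residue classes, and the gaps $\tau_1,\tau_2,\dots$ between marks are i.i.d.

The expected number of marks in the $T$ periods after a mark is at least $cN$. The sum of the $\tau_j\wedge T$ up to the first passage beyond $T$ is at most $2T$. Wald's identity gives $E(\tau_1\wedge T)\le CT/N$, and hence

$$P(\tau_1+\dots+\tau_n>T/2)\le Cn/N.$$

The first mark precedes $T/2$ with probability tending to one. This proves (11).

### B. Mathematical Proofs

The definition of $\delta$ says that $\delta\le1$ and

$$\delta^{-k/\alpha}\le N\delta^2,\qquad \delta^{-k/(\alpha\vee2s)-d/(2s)}\le NU\delta^2, \tag{12}$$

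with equality in at least one of the two.

Under A.3 with $q\le2$ we have $\delta\to0$. The construction in Section 2 gives $H_*\le H_J<2H_*$. Since $H_*\ge h_0^2$, it also gives $2^J\le1/h_0$ and $h_j\le h_0^{1-\rho}$. Consequently $J=O(\log(1/\delta))$ and $h_j^M\le\delta^2$. For large $T$ all bandwidths are below $1/2$, so $\Gamma(x,x')=0$ unless $|z|,|z'|,|x-x'|\le1$.

**Proof of Lemma 1.** Let $\eta_t$ be i.i.d. centred normal with covariance $\Omega$, independent of everything else. Each derivative of a normal density with covariance $\Omega$ is bounded by a constant times the density with the same mean and covariance $2\Omega$, even after a bounded shift. Therefore

$$b_t(i)\le CP(x_t+\eta_t\in Q_i\mid\mathcal G).$$

Let $t_1<\dots<t_m$. By conditional independence, $E\sum_i\prod_lb_{t_l}(i)$ is at most $C$ times the probability that all the $x_{t_l}+\eta_{t_l}$ lie in a common $Q_i$. Conditioning on the $\eta_t$ and using (8) bounds this by

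$$Ct_1^{-q/2}\prod_{l<m}(t_{l+1}-t_l)^{-r/2}.$$

Summation gives the bound on $ES_m$.

By (10), $\Lambda(0)\ge cn_1$, so (11) gives $N/\Lambda(0)=O_P(1)$. Also by (10), $\Phi(0)\ge cZ$, where $Z$ counts the pairs of distinct good times in $I_2$ with $|x_{t-1}-x_{t'-1}|\le2$.

Suppose $r\ge3$, so that $U\asymp1$. The set $\mathcal D$ is a cylinder over a convex body, so its intersection with the 2-neighbourhood of any of its points has volume at least $c$. Let $t$ be good, and condition on the path up to $t+1$. By (9), with probability at least $c$, the time $t+4$ is good and $|x_{t+3}-x_{t-1}|\le2$. Lévy's conditional Borel–Cantelli lemma gives $Z\ge cn_2$ eventually, almost surely. Now apply (11).

Suppose $r\le2$, so that $U\to\infty$. Let $Y$ be the number of $i$ for which the path meets $Q_i\cap\mathcal D$ by time $T$. After the first such visit, (9) shows that the expected number of visits to $Q_i$ in the next $T$ steps is at least $cU$. Summing over $i$,

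$$cU\,EY\le\sum_{t\le2T}P(|z_t|\le1)\le CN.$$

Group the good times by the box containing $x_{t-1}$. The Cauchy–Schwarz inequality gives $Z\ge n_2^2/Y-n_2$. Since $Y=O_P(N/U)$ and $U\to\infty$, (11) yields $NU/Z=O_P(1)$. ∎

**Proof of Lemma 2.** Put $R_jf=f-K_{h_j}*f$. The definition of $\Gamma$ and the identity $\sum_jV_j=W_{H_J}$ give

$$\iint\Gamma(x,x')f_1(x)f_2(x')\,dx\,dx'=\int W_{H_J}(z)f_1f_2\,dx-\sum_i\mathcal E_i(f_1,f_2), \tag{13}$$

where

$$\mathcal E_i(f_1,f_2)=\sum_{j=0}^J\int_{Q_i}V_j(z)\,R_jf_1\,R_jf_2\,dx.$$

We have $\int|V_j|\le C$, and $|R_jf_2|\le Ch_j^M\|f_2\|_{M,Q_i^*}$ on $Q_i$. As $(J+1)\delta^2\le C\delta$,

$$|\mathcal E_i(f_1,f_2)|\le C\delta\,\sup_{Q_i^*}|f_1|\ \|f_2\|_{M,Q_i^*}. \tag{14}$$

We next show that

$$|\mathcal E_i(f_1,f_2)|\le C\delta\,\|f_1\|_{s,Q_i^*}\|f_2\|_{s,Q_i^*}. \tag{15}$$

Normalize both norms to one, and write $s=\ell+\vartheta$ with $\ell$ an integer and $0<\vartheta\le1$. Let $\partial^m$ be any partial derivative of order $m\le\ell$. It commutes with $R_j$, so $|\partial^mR_jf_l|\le Ch_j^{s-m}$ on $Q_i$ for $l=1,2$.

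The $\vartheta$-Hölder constant of $\partial^mR_jf_l$ is at most $Ch_j^{s-m-\vartheta}$. For $m=\ell$ this is immediate. For $m<\ell$ it follows by interpolating between the bounds for orders $m$ and $m+1$. By Leibniz's rule, the derivatives of order $\ell$ of $R_jf_1R_jf_2$ have $\vartheta$-Hölder constants at most $Ch_j^s$.

For $j\ge1$, the function $V_j$ is supported in $|z|\le2H_j$ and annihilates polynomials of degree at most $\ell$, including constants. Taylor expansion in $z$ bounds the $j$th term of $\mathcal E_i$ by

$$C(H_jh_j)^s=C\delta\,2^{-(1-\rho)sj}.$$

The term $j=0$ is at most $Ch_0^{2s}=C\delta$. Summing proves (15).

For the first assertion of the lemma, apply (13) and (14) with $f_1=f\pi_t$ and $f_2=\pi_{t'}$, and sum over $i$ and $t\ne t'$.

For the second, expand the square and apply (13) to each of the three products. The leading terms cancel. What remains on $Q_i$ is, up to sign,

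$$\mathcal E_i(g^2\pi_t,\pi_{t'})-2\mathcal E_i(g\pi_t,g\pi_{t'})+\mathcal E_i(\pi_t,g^2\pi_{t'}).$$

By bilinearity this is unchanged when a constant is subtracted from $g$. We may therefore assume $\|g\|_{s,Q_i^*}\le C$. Then (15) bounds it by $C\delta\,b_t(i)b_{t'}(i)$, and summation finishes the proof. ∎

**Proof of Lemma 3.** Regard $V_j$ as a function of $x$. Minkowski's and Jensen's inequalities give

$$\int|\Gamma_j|\,dx'\le C\big(|V_j|+|V_j|*|K_{h_j}|\big),\qquad \int\Gamma_j^2\,dx'\le Ch_j^{-d}\big(V_j^2+V_j^2*|K_{h_j}|\big).$$

The right sides depend only on $z$, and $\int V_j^2\,dz\le CH_j^{-k}$. With $\Gamma_j$ in place of $\Gamma$, the two integrals in the lemma are thus at most $CH_j^{-k}$ and $CH_j^{-k}h_j^{-d}$.

If $J>0$, then $0<k<\rho d$. So the first bound increases geometrically in $j$ and the second decreases geometrically. By Minkowski's inequality, the integrals for $\Gamma$ are at most $CH_J^{-k}$ and $CH_0^{-k}h_0^{-d}$.

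Since $H_J\ge\delta^{1/\alpha}$, the first claim follows from (12). The second follows from (12) directly unless $k=d$ and $\alpha<2s$. In that case $U=N$ and $H_0,h_0\ge\delta^{1/\alpha}$, so $H_0^{-d}h_0^{-d}\le(N\delta^2)^2\le NU\delta^2$. ∎

**Proof of Theorem 1.** It suffices to find two priors on $\Theta$ under which $v(0)$ equals $1$ and $1+\eta\delta$ respectively, and whose data laws are within $1/2$ in total variation. Here $\eta>0$ is a small constant. The theorem then holds with $c=\eta/2$.

Consider two centred normal laws with covariances $\mathbf S_0,\mathbf S_1\succeq I$, and put $\mathbf E=\mathbf S_1-\mathbf S_0$. Their symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}(\mathbf S_0^{-1}\mathbf E\,\mathbf S_1^{-1}\mathbf E)\le\tfrac12\sum_{t,t'}\mathbf E_{tt'}^2. \tag{16}$$

Let $b:\mathbb R^k\to[0,1]$ be smooth and supported in $[-1,1]^k$, with $b(0)=1$. Let $P_0$ be the law with

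$$g=0,\qquad v(z)=1+\eta\delta\,b^2(z/H).$$

This pair is in $\Theta$ for small $\eta$ whenever $\delta^{1/\alpha}\le H\le1$.

*Case 1: the first relation in (12) is an equality.* Take $H=\delta^{1/\alpha}$ and compare $P_0$ with the law for $g=0$, $v=1$. Apply (16) given the regressors. The divergence is at most $C\eta^2\delta^2NH^k=C\eta^2$, and Pinsker's inequality concludes.

*Case 2: the second relation in (12) is an equality.* Take $h=\delta^{1/(2s)}$ and $H=\delta^{1/(\alpha\vee2s)}\ge h$. Then

$$\delta^2NH^k\,Uh^d=1.$$

The first relation in (12) gives $\delta^2NH^k\ge1$, so $Uh^d\le1$.

Choose a smooth $\phi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\phi^2(x-j)=1$. Put

$$\phi_j(x)=\sqrt{\eta\delta}\ b(z/H)\,\phi(x/h-j),\qquad g=\sum_j\zeta_j\phi_j,\qquad v=1.$$

Fix an integer $\ell\ge2+k/\alpha$. Under $P_1$, let the $\zeta_j$ be i.i.d. with a finitely supported law that has the first $2\ell-1$ standard normal moments. Gauss–Hermite quadrature supplies such a law. Since $H\ge h$ and $\sqrt\delta=h^s$, we have $\|g\|_{s,\mathbb R^d}\le C\sqrt\eta$. So this prior lies in $\Theta$ for small $\eta$. Let $P_2$ be the auxiliary law in which the $\zeta_j$ are standard normal.

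Given the regressors, $P_0$ and $P_2$ are centred normal with the same variances. Their covariances at $t\ne t'$ differ by at most $\eta\delta$. They agree unless $|z_t|,|z_{t'}|\le H$ and $|x_t-x_{t'}|\le2h$. By (16) and (7), the divergence is at most $C\eta^2\delta^2NH^kUh^d=C\eta^2$. Hence $\mathrm{TV}(P_0,P_2)\le C\eta$.

To pass from $P_2$ to $P_1$, condition on the regressors and replace the $\zeta_j$ one at a time. Only finitely many matter. Let $a_j=(\phi_j(x_t))_{t\le T}$ and $e=(e_t)_{t\le T}$. One replacement costs at most the distance between the two laws of $\zeta_ja_j+e$. By rotation, this equals the distance between the two laws of $\zeta_j\|a_j\|+e_1$.

Expand the shifted normal density in $L^1$ to order $2\ell-1$. The moments cancel, and the remainder bounds the distance by $C\|a_j\|^{2\ell}$. Thus

$$\mathrm{TV}(P_1,P_2)\le C(\eta\delta)^\ell\,E\sum_jm_j^\ell,$$

where $m_j$ counts the $t$ with $|z_t|\le H$ and $|x_t-hj|\le h$.

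Now $m_j^\ell\le C\sum_{m=1}^\ell\binom{m_j}m$, and each tuple of times is counted for at most $3^d$ values of $j$. By (7) and $Uh^d\le1$, we get $E\sum_jm_j^\ell\le CNH^k$. Finally, $NH^k\le\delta^{-2}h^{-d}$ in Case 2, because $U\ge1$. Choosing $\ell$ also to satisfy $\ell\ge2+d/(2s)$ gives $\mathrm{TV}(P_1,P_2)\le C\eta^\ell$. For small $\eta$, $\mathrm{TV}(P_0,P_1)\le1/2$. ∎

**Proof of Theorem 2.** By Lemma 1, for large $C_1$ and $T$, the $\mathcal G$-measurable event

$$S_m\le C_1NU^{m-1}\ (m\le3),\qquad\Lambda(0)\ge N/C_1,\qquad\Phi(0)\ge NU/C_1$$

has probability as close to one as we please. It does not involve $(g,v)$. We work on this event, and constants may depend on $C_1$.

*Step 1: the pilot.* Put $f=v-\tilde v$, a function bounded by a constant. We claim that, on a fixed box $\mathcal N$ around $0$,

$$f=f_0+f_1,\qquad\|f_0\|_{\alpha\vee s,\mathcal N}\le C,\qquad\sup_{z\in\mathcal N}E(|f_1(z)|\mid\mathcal G)\le C\delta. \tag{17}$$

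If no pilot is used, take $f_0=v$. Otherwise $\alpha<s$, and we define

$$\Psi(z)=\sum_{t\in I_1}\int\pi_t(z,w)\chi((z,w)-x_{t-1})\big[v(z_{t-1})+\{g(z,w)-g(x_{t-1})\}^2\big]dw.$$

On $[-1,1]^k$ we have $\|\Psi\|_s+\|\Lambda\|_M\le CS_1\le CN$. Hence $\Lambda\ge N/(2C_1)$ on a fixed box $\mathcal N\subset[-1/2,1/2]^k$. There $\theta=\Psi/\Lambda$ has bounded $s$-Hölder norm, and $0\le v+\theta\le2B+4B^2$.

Given $\mathcal G$, the numerator and denominator of (6) are sums of independent terms. Their means are $(v+\theta)\Lambda+O(N\delta)$ and $\Lambda+O(N\delta)$, because $(H')^\alpha=\delta$. Their variances are at most $CS_1(H')^{-k}\le CN^2\delta^2$, by (12).

The error $|\tilde v-v-\theta|$ is at most $C/N$ times the sum of the absolute deviations of the numerator and denominator from $(v+\theta)\Lambda$ and $\Lambda$. If the denominator is within $\Lambda/2$ of $\Lambda$, this is the usual bound for a ratio. Otherwise it follows from the truncation. So (17) holds with $f_0=-\theta$.

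*Step 2: bias.* Write $\hat v-v(0)=Y_1/(2Y_0)$, where $Y_0=\sum_{t\ne t'\in I_2}\Gamma(x_t,x_{t'})$ and

$$Y_1=\sum_{t\ne t'\in I_2}\psi_{tt'},\qquad\psi_{tt'}=\Gamma(x_t,x_{t'})\{(y_t-y_{t'})^2-\tilde v(z_t)-\tilde v(z_{t'})-2f(0)\}.$$

Let $\mathcal G'$ be generated by $\mathcal G$ and the data used in the pilot. Given $\mathcal G'$, the pairs $(x_t,e_t)$, $t\in I_2$, are independent, and $x_t$ has density $\pi_t$. Lemma 2 and symmetry give

$$E(Y_1\mid\mathcal G')=2\int W_{H_J}(z)\{f(z)-f(0)\}\Phi(z)\,dz+O(\delta NU).$$

We have $\|\Phi\|_{M,\mathcal N}\le CS_2\le CNU$. The function $\{f_0-f_0(0)\}\Phi$ vanishes at $0$, so it contributes $O(NUH_J^{\alpha\vee s})=O(NU\delta)$. By (17), the contribution of $f_1$ has absolute mean $O(NU\delta)$ given $\mathcal G$. In the same way,

$$E(Y_0\mid\mathcal G')=\Phi(0)+O(NU\delta).$$

*Step 3: variance.* The Efron–Stein inequality gives

$$\operatorname{Var}(Y_1\mid\mathcal G')\le4\sum_tE\Big[\Big(\sum_{t'\ne t}\psi_{tt'}\Big)^2\,\Big|\,\mathcal G'\Big].$$

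On the support of $\Gamma$, the factor in braces in $\psi_{tt'}$ has bounded second moment given $\mathcal G'$ and the regressors. Expand the square, and separate the terms with two distinct times from those with three. Lemma 3 then yields

$$\operatorname{Var}(Y_1\mid\mathcal G')\le CS_2\,NU\delta^2+CS_3\,N\delta^2\le C(NU\delta)^2.$$

The same bound holds for $Y_0$. Hence $Y_1=O_P(NU\delta)$, and $Y_0\ge NU/(2C_1)$ with conditional probability tending to one. All bounds are uniform over $\Theta$. ∎

**Proof of Theorem 3.** Here $\delta=h^{2s}=(Th^d)^{-1/2}$, and the lower bound is Theorem 1.

Let $n=\lceil\log^2T\rceil$, and let $\mathcal F_t$ be generated by $(\xi_j,e_j)$, $j\le t$. For $t>n+1$ and $|\xi|\le1$ define

$$D_t(\xi)=\tfrac12E\big[\{g(x_{t-1}+\xi)-g(x_{t-1})\}^2\mid\mathcal F_{t-n-1}\big].$$

Let $\bar D$ be the average of the $D_t$. It is bounded, and $\bar D(0)=0$.

*Step 1: $\bar D$ is within $C\delta$ of a polynomial of degree less than $2\ell$ on $|\xi|\le h$, where $\ell=\lceil s\rceil$.* By Appendix A, $f_\xi^{*n}$ is the convolution of $\psi$ with a subprobability measure, plus a remainder of mass $(1-\epsilon_0)^n=o(\delta)$. Up to $o(\delta)$, therefore, $\bar D$ is a mixture of functions

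$$\tfrac12\int\{G(x+\xi)-G(x)\}^2\psi(x)\,dx=\tfrac12\int G^2(x)\{\psi(x-\xi)+\psi(x)\}\,dx-F(\xi),$$

where $F(\xi)=\int G(x+\xi)(G\psi)(x)\,dx$. Each $G$ has the form $g(a+\cdot)-g(a)$ times a fixed smooth cutoff equal to one on $[-2,2]^d$. Thus $\|G\|_{s,\mathbb R^d}\le C$.

The first integral on the right has bounded derivatives of each order. With $\Delta_u$ the forward difference of step $u$,

$$\Delta_u^{2\ell}F(\xi)=\int\Delta_u^\ell G(x+\xi)\,\Delta_{-u}^\ell(G\psi)(x)\,dx=O(|u|^{2s}).$$

Whitney's theorem [19] states that a continuous function on a cube is within $C(d,m)$ times the supremum of its $m$th differences of some polynomial of degree less than $m$. Applying it to the mixture proves the claim.

*Step 2: the normal equations.* Let $\mathbf p(\xi)$ be the vector of monomials in $\xi/h$ of degree less than $2\ell$, with the constant first, multiplied by $1\{|\xi|\le h\}$. By A.4, the eigenvalues of $\mathbf G=h^{-d}\int\mathbf p\mathbf p^\top f_\xi$ lie in $[c,C]$. Its sample version satisfies

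$$(Th^d)^{-1}\sum_t\mathbf p(\xi_t)\mathbf p(\xi_t)^\top=\mathbf G+O_P(\delta).$$

Put $Z_t=\mathbf p(\xi_t)(y_t-y_{t-1})^2/2$. For $t>n+1$,

$$\bar Z_t:=E(Z_t\mid\mathcal F_{t-n-1})=\int\mathbf p\,(\sigma^2+D_t)f_\xi\,d\xi.$$

We have $\|Z_t\|\le C\,1\{|\xi_t|\le h\}(1+e_t^2+e_{t-1}^2)$. Hence $\|\bar Z_t\|\le Ch^d$, $E\|Z_t\|^2\le Ch^d$, and $E\|Z_t\|\|Z_{t'}\|\le Ch^{2d}$ for $t\ne t'$. The $Z_t-\bar Z_t$ are orthogonal at lags above $n$, so

$$E\Big\|\sum_{t>n+1}(Z_t-\bar Z_t)\Big\|^2\le CT(h^d+nh^{2d})\le CTh^d.$$

The terms with $t\le n+1$ contribute $O_P(nh^d)$, which is negligible.

The least squares coefficient vector is therefore

$$\mathbf G^{-1}h^{-d}\int\mathbf p\,(\sigma^2+\bar D)f_\xi\,d\xi+O_P(\delta).$$

This projection reproduces polynomials and is bounded for the supremum norm on $|\xi|\le h$. By Step 1 and $\bar D(0)=0$, its first entry is $\sigma^2+O(\delta)$. ∎

**Proof of Theorem 4.** Take $\sigma=1$ and $\tau=2T^{-2/(d+4)-\epsilon}$. Choose $p<d$ close to $d$, and $\lambda=T^{-\epsilon'}$ with $\epsilon'>0$ small, so that

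$$T\tau^{2+p/2}\lambda^{-sp}\to0. \tag{18}$$

Fix an integer $m$ with $\epsilon'dm>1$.

*Step 1: the design.* By (7), with probability tending to one, every $x_t$ has fewer than $m$ other observations within distance $2\lambda$. Let $\Xi_t\ge1$ be the product of $2\lambda/|x_{t'}-x_t|$ over these neighbours.

For fixed $t$ and $l<m$, sum the joint densities of $(x_{t_1}-x_t,\dots,x_{t_l}-x_t)$ over distinct times other than $t$. The sum is bounded, because the increments are independent and $\sum_n\sup f_\xi^{*n}<\infty$. Since $p<d$, the expectation of $\Xi_t^p$ on the preceding event is at most $C$. So, with probability at least $1/2$, that event holds and $\sum_t\Xi_t^p\le CT$. Fix such a design.

*Step 2: a prior.* Let $\mu$ run over the multi-indices of degree less than $m$, and put

$$g(x)=\eta\lambda^s\sum_{j\in\mathbb Z^d}\sum_\mu\zeta_{j\mu}\,\chi\big(2(x/\lambda-j)\big)\,(x/\lambda-j)^\mu,$$

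with independent random signs $\zeta_{j\mu}$. For small fixed $\eta$ this prior lies in $\Theta$, and it does not depend on the design. The covariance matrix of $(g(x_t))_{t\le T}$ is $\mathbf C=\sum_j\mathbf C_j$, where $\mathbf C_j$ comes from the $j$th summand.

For each $t$ choose $j$ with $|x_t/\lambda-j|\le1/2$. Consider the polynomial

$$\prod_{t'\ne t:\ |x_{t'}/\lambda-j|\le1}\frac{(x-x_{t'})^\top(x_t-x_{t'})}{\|x_t-x_{t'}\|^2}.$$

Its degree is less than $m$, and its coefficients in the variable $x/\lambda-j$ are at most $C\Xi_t$. After multiplication by $\chi(2(x/\lambda-j))$, it equals one at $x_t$ and zero at every other observation. The Cauchy–Schwarz inequality gives

$$a_t^2\le C\lambda^{-2s}\Xi_t^2\,a^\top\mathbf C_ja\qquad\text{for all }a\in\mathbb R^T.$$

Each $j$ is chosen for at most $m$ times $t$. Hence $a^\top\mathbf Ca\ge8\tau\|a\|^2$ whenever $a$ is supported on $\{t:\Xi_t^2\le c\lambda^{2s}/\tau\}$.

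Let $\mathbf P$ project onto the eigenvectors of $\mathbf C$ with eigenvalues below $8\tau$. The Courant–Fischer theorem and Step 1 give

$$\operatorname{rank}\mathbf P\le CT\tau^{p/2}\lambda^{-sp}.$$

*Step 3: the risk.* Suppose that, given the design, the mean squared error of $y^\top\mathbf My$ is at most $\tau^2$ both under $g=0$ and under the prior. Then

$$|\operatorname{tr}\mathbf M-1|\le\tau,\qquad\operatorname{tr}\mathbf M^2\le\tau^2,\qquad\operatorname{tr}\mathbf M\mathbf C\le2\tau.$$

Since $\mathbf M\succeq0$ and $\mathbf C\succeq8\tau(I-\mathbf P)$,

$$1-\tau\le\operatorname{tr}\mathbf M(I-\mathbf P)+\operatorname{tr}\mathbf M\mathbf P\le\tfrac14+\tau\sqrt{\operatorname{rank}\mathbf P}.$$

For large $T$ this contradicts (18). So, under one of the two laws, $Y=y^\top\mathbf My-1$ has conditional second moment above $\tau^2$.

Given the design, $Y$ is a polynomial of degree at most two in independent signs and normal variables. Bonami's lemma [20, Section 9.1] gives $EY^4\le81(EY^2)^2$. The Paley–Zygmund inequality then gives $P(|Y|\ge\tau/2)\ge1/144$. Averaging over the design and the two laws yields the bound $1/576$. ∎
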